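\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tc}{t_{\rm cov}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\pf}{\noindent\textbf{proof:} }
\newcommand{\QED}{\begin{flushright}{\it Q.E.D.}\end{flushright}}

\begin{document}

\title{How Blanket Times Depend on the Tolerance: the Flat-Histogram Stopping Rule for Reversible Markov Chains in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain simulation can be stopped when the ratios of observed to target frequencies first agree to within a factor $1-\epsilon$. This stopping time is the strong blanket time. We determine its mean up to universal constants for every finite irreducible chain that satisfies detailed balance and runs in continuous time, every starting state, and every $\epsilon\le1/2$. The mean is of order $\sqrt{T_1T_2}/\log(eT_2/T_3)$, where $T_k$ is a time scale given by the Gaussian free field after the state space is split into $k$ parts. It ranges from order $\tc/\epsilon$ to order $\tc/\epsilon^2$, where $\tc$ is the cover time. The time until the histogram stays flat is always of order $\tc/\epsilon^2$ in mean. Requiring three independent chains to be flat together always recovers this order, whereas two may not. For sequences of such chains whose maximal hitting time is $o(\tc)$, with $\epsilon$ bounded away from $1$, we also find the constant: the stopping time is asymptotic to $(1+\sqrt{1-\epsilon})^4\,\tc/\epsilon^2$.
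\end{abstract}

\begin{center}
1. INTRODUCTION
\end{center}

Suppose that a Markov Chain Monte Carlo (MCMC) method is used to sample from $\pi_x=e^{-E_x}/Z$ on a finite set, with $Z$ unknown. If $\hat\pi$ denotes the empirical distribution of the run, the ratios $f_x=\hat\pi_x/e^{-E_x}$ can be computed, and they tend to a common limit. Cosma and Asgharian (2008) built a convergence criterion on the dispersion of these ratios, for chains in detailed balance. They proposed to compare two samplers by the times at which each meets the criterion. A related flatness test is part of the algorithm of Wang and Landau (2001). We ask how long a rule of this kind runs, and what its running time says about the sampler.

We study the most direct such rule, which stops when $\min_xf_x\ge(1-\epsilon)\max_xf_x$. Its stopping time is the strong blanket time of Kahn, Kim, Lov\'asz, and Vu (2000), a two-sided version of the blanket time of Winkler and Zuckerman (1996). The latter authors conjectured that, for fixed $\epsilon$, the blanket time is of the order of the cover time $\tc$. Ding, Lee, and Peres (2012) proved this for both versions. Their argument gives an upper bound of order $\tc/\epsilon^2$ and a lower bound of order $\tc$. Jurga and Todd (2026), discussing visit counts in discrete time, note that the factor $\epsilon^{-2}$ is tight for complete graphs and that its optimality for general graphs is open.

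We close the gap for the strong blanket time of finite reversible chains in continuous time, with $\epsilon\le1/2$. The answer is not a function of $\tc$ and $\epsilon$ alone. If the state space consists of two or three tight clusters, the slow part of the error is essentially a Brownian motion in one or two dimensions. This motion is recurrent, so the histogram tends to be flat by coincidence long before it stays flat. Theorem~\ref{main} shows that this is the only way in which the order $\tc/\epsilon^2$ can fail, and gives the size of the effect. It also shows that three replicates of the chain remove the effect, and that two need not.

Our second result identifies the constant when the maximal hitting time is negligible against $\tc$, which is the condition of Aldous (1991) for concentration of the cover time. For $\epsilon$ bounded away from $1$, the ratio of blanket time to cover time is then asymptotic to $(1+\sqrt{1-\epsilon})^4/\epsilon^2$, whatever the geometry of the chain.

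Section 2 collects the facts we need on local times and Gaussian fields. Section 3 states and proves the two results. Section 4 applies them to random walks on graphs and to the comparison of samplers. Section 5 discusses the closest earlier work and the limits of our results.

\begin{center}
2. PRELIMINARIES
\end{center}

Let $P=(p_{xy})$ be an irreducible transition matrix on a set $S$ of $m\ge2$ states, with $\pi_xp_{xy}=\pi_yp_{yx}$. Let $X=\{X_t,\ t\ge0\}$ have generator $P-I$. In a simulation, this amounts to giving each iteration an independent exponential weight of mean $1$. The local time at $x$ is
\[
L_t(x)=\frac1{\pi_x}\int_0^t\mathbb{I}(X_s=x)\,ds ,
\]
so that $f_x=L_t(x)/(Zt)$ and $\sum_x\pi_xL_t(x)=t$.

Let $\thit$ be the largest expected hitting time of one state from another, and let $\tc$ be the expected time to visit all states from the worst start. Let $d(x,y)^2$ be the expected commute time between $x$ and $y$. The Gaussian free field is the centered Gaussian vector $\eta$, defined up to an additive constant, with $\E(\eta_x-\eta_y)^2=d(x,y)^2$. It is pinned at $o$ if $\eta_o=0$.

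The letters $c$ and $C$ denote positive universal constants whose values may change, and $a\asymp b$ means $cb\le a\le Cb$. For a vector $y$ and $A\subseteq S$, put $|y|_A=\max_Ay-\min_Ay$.

\begin{definition}
Let $\gamma(A)=\E|\eta|_A$, with $\gamma(\emptyset)=0$. For $k=1,2,3$, let
\[
\Gamma_k=\min_{S=A_1\cup\dots\cup A_k}\ \max_j\gamma(A_j),\qquad U_k=\Gamma_k^2/\epsilon^2 .
\]
Put $T_0=\Gamma_1^2$ and $T_k=\max(T_0,U_k)$.
\end{definition}

We use the following standard facts; see Aldous and Fill (2002) and Marcus and Rosen (2006).

\begin{enumerate}
\item[(F1)] Let $R$ be the effective resistance for the conductances $\pi_xp_{xy}$. Then $R(x,\{y\})=d(x,y)^2$ and $1/R(x,A)\le\sum_{y\in A}d(x,y)^{-2}$. For a field pinned in $A$, the variance of $\eta_x$ given the values on $A$ is $R(x,A)$. Now watch the chain only on a set $A$, and call a maximal stretch at one state a sojourn. Given the sequence of states, the local times gained in the sojourns are independent exponential variables, with mean $R(x,A\setminus\{x\})$ at $x$.

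\item[(F2)] Start the chain at $o$, and put $\sigma_u=\inf\{t:L_t(o)>u\}$ and $Y_u=L_{\sigma_u}-u$. Then $Y$ is a centered L\'evy process and $\sigma_u-u=\sum_x\pi_xY_u(x)$. For $x\ne o$ and $d=d(o,x)$, the coordinate $Y(x)$ has drift $-1$ and exponential jumps of mean $d^2$ at rate $d^{-2}$, so $\E Y_u(x)^2=2ud^2$. If $L_t(o)=v$, then $Y_{v-}\le L_t-v\le Y_v$. Finally, $\E L_t(o)\le t+\thit$, and Kac's moment formula gives $\|L_t(o)\|_8\le C(t+\thit)$.

\item[(F3)] The variance of the maximum of a Gaussian vector is at most the largest variance of a coordinate. Also, $\big\||\eta|_A\big\|_{16}\le C\gamma(A)$.
\end{enumerate}

\begin{theorem}\label{known}
Start the chain at $o$, fix $u>0$, and pin all free fields at $o$.
\begin{enumerate}
\item[(a)] {\rm(Eisenbaum, Kaspi, Marcus, Rosen, and Shi 2000)} The chain can be coupled with free fields $\eta$ and $\eta'$, where $\eta'$ is independent of the chain, so that $2L_{\sigma_u}(x)+\eta_x'^2=(\eta_x+\sqrt{2u})^2$ for all $x$.
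\item[(b)] {\rm(Zhai 2018)} The chain can be coupled with a free field $\tilde\eta$ so that $2L_{\sigma_u}(x)\le(\tilde\eta_x+\sqrt{2u})_+^2$ for all $x$.
\item[(c)] {\rm(Ding, Lee, and Peres 2012)} $\tc\asymp\Gamma_1^2$.
\end{enumerate}
\end{theorem}

In particular, $T_0\asymp\tc$ and $T_1\asymp\tc/\epsilon^2$.

\begin{center}
3. DETAILED BALANCE AND THE FLATNESS RULE
\end{center}

Call the chain \emph{flat} at time $t>0$ if $\min L_t\ge(1-\epsilon)\max L_t$. Since $\min L_t\le t\le\max L_t$, for $\epsilon\le1/2$ we have
\begin{equation}\label{flat}
|L_t|_S\le\epsilon t\ \Longrightarrow\ \text{flat at }t\ \Longrightarrow\ |L_t|_S\le2\epsilon t\ \text{ and }\ t/2\le L_t\le2t .
\end{equation}
Let $\tau^{(r)}$ be the first time at which $r$ independent copies of the chain are all flat. Thus $\tau^{(1)}$ is the strong blanket time. The \emph{settling time} is the supremum of the times at which a single chain is not flat.

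\begin{flushleft}
3.1 Main results
\end{flushleft}

For $r=1,2,3$, let the subscripts $(+,-)$ stand for $(2,3)$, $(1,2)$, $(1,1)$, respectively. Put $\rho=T_+/T_-$, $\ell=\log(e\rho)$, and
\[
G(t)=\begin{cases}
1, & t\le T_-,\\
\ell^{-1}\log(eT_+/t), & T_-\le t\le T_+,\\
\ell^{-1}\sqrt{T_+/t}, & t\ge T_+ .
\end{cases}
\]
The function $G$ is nonincreasing, and $tG(t)$ is nondecreasing.

\begin{theorem}\label{main}
For every finite irreducible reversible chain in continuous time, all starting states, $0<\epsilon\le1/2$ and $r\in\{1,2,3\}$, the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle \E\tau^{(1)}\asymp\frac{\sqrt{T_1T_2}}{\log(eT_2/T_3)},\qquad \E\tau^{(2)}\asymp\frac{T_1}{\log(eT_1/T_2)},\qquad \E\tau^{(3)}\asymp T_1$.
\item[(b)] $\PP(\tau^{(r)}>t)\le CG(t)\min(1,T_1/t)^2$ for all $t>0$, and $\PP(\tau^{(r)}>t)\ge cG(t)$ for $t\le cT_1$.
\item[(c)] $\PP(\tau^{(r)}\le T_-/\lambda)\le C\lambda^{-c}$ for all $\lambda\ge1$.
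\item[(d)] The mean of the settling time is $\asymp T_1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{sharp}
Consider a sequence of finite irreducible reversible chains in continuous time, with arbitrary starting states and $\thit/\tc\to0$. Let $\epsilon\in(0,1)$ vary along the sequence, staying bounded away from $1$. Then
\[
\frac{\epsilon^2\,\tau^{(1)}}{(1+\sqrt{1-\epsilon})^4\,\tc}\longrightarrow1\quad\text{in }L^1 .
\]
If $\epsilon$ is fixed, the one-sided blanket time $\tau^\circ=\inf\{t>0:\min L_t\ge(1-\epsilon)t\}$ satisfies the same statement with the exponent $4$ replaced by $2$.
\end{theorem}

In Subsections 3.2--3.4 we take $\epsilon\le1/2$ and write $\tau=\tau^{(r)}$.

\begin{flushleft}
3.2 Clusters and Brownian approximation
\end{flushleft}

Let $x_1,x_2$ realize the diameter $d_1$ of $(S,d)$, and put $e_1=\{x_1,x_2\}$. For $k=2,3$, let $x_{k+1}$ be a state farthest from $\{x_1,\dots,x_k\}$, at distance $d_k$. Let $e_k$ consist of $x_{k+1}$ and a nearest point of that set. If $m\le k$, then $d_k=\Gamma_k=0$. Assigning every state to a nearest one of the centres $x_1,\dots,x_k$ partitions $S$ into \emph{$k$-cells}, each of diameter at most $2d_k$.

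\begin{lemma}\label{geom}
For $k\le3$ we have $d_k\le2\Gamma_k$, and the largest value of $\gamma$ on a $k$-cell lies in $[\Gamma_k,C\Gamma_k]$. For $k\le2$ we have $\Gamma_k\le C(d_k+\Gamma_{k+1})$.
\end{lemma}

\pf The points $x_1,\dots,x_{k+1}$ are at mutual distances at least $d_k$, and any cover by $k$ sets has two of them in one set. Since $\gamma(\{x,y\})\ge d(x,y)/2$, we get $d_k\le2\Gamma_k$. Next, let $A_1,\dots,A_j$ cover $S$, with $j\le3$. Choosing a point in each nonempty $A\cap A_i$ shows that $\gamma(A)\le\sum_i\gamma(A_i)+3\,{\rm diam}(A)$. Apply this to the $k$-cells, using optimal covers with $j=k$ and $j=k+1$. By definition, some $k$-cell has $\gamma\ge\Gamma_k$.
\QED

\begin{lemma}\label{mom}
For every start, every $A\subseteq S$ and every $t\ge T_0$,
\[
\Big\|\sup_{s\le t}|L_s|_A\Big\|_4\le C\gamma(A)\sqrt t,\qquad
\Big\|\sup_{s\ge0}\frac{|L_s|_A}{t+s}\Big\|_4\le\frac{C\gamma(A)}{\sqrt t}.
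\]
\end{lemma}

\pf The local times on $A$ vanish until $A$ is hit, so we may start at some $o\in A$. Theorem~\ref{known}(a) gives
\begin{equation}\label{RK}
Y_u=\sqrt{2u}\,\eta+\tfrac12(\eta^2-\eta'^2).
\end{equation}
By (F3), $\|\max_A|Y_u|\|_8\le C\gamma(A)\sqrt u$ for $u\ge T_0$. Doob's inequality extends this to the supremum over $[0,u]$. Summing over $u=2^jt$, we find that $K=\sup_v\max_A|Y_v|/(t+v)$ has $\|K\|_8\le C\gamma(A)/\sqrt t$. By (F2), $|L_s|_A\le2K(t+L_t(o))$ for $s\le t$, and $\|L_t(o)\|_8\le Ct$ because $\thit\le d_1^2\le4T_0$. This proves the first bound. The second follows by summing the first over the horizons $2^jt$.
\QED

We follow three coordinates $\xi_t=(\xi^1_t,\xi^2_t,\xi^3_t)$. Each is the difference of the two local times on a pair $e_k$, divided by $d_k$. The pairs are:
\begin{itemize}
\item for $r=1$: $e_1$, $e_2$ and $e_3$;
\item for $r=2$: $e_1$ in the first chain, $e_1$ in the second, and $e_2$ in the first;
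\item for $r=3$: $e_1$ in each chain.
\end{itemize}
The three divisors are therefore $d_1\ge d_+\ge d_-$. A coordinate with divisor zero is omitted.

Replace the local times in $\xi$ by independent free fields, one per chain. The resulting Gaussian vector has unit variances, and by (F1) its successive conditional variances are at least $1/3$. Hence the eigenvalues of its covariance matrix lie in $[c,3]$. Let $B$ denote a Brownian motion from the origin with twice this covariance.

\begin{lemma}\label{couple}
The chains can be coupled with $B$ so that, for all $t\ge T_0$,
\[
\E\sup_{s\le t}|\xi_s-B_s|\le C\sqrt t\,(T_0/t)^{1/16}.
\]
\end{lemma}

\pf We couple each chain separately. Fix $\Delta\ge T_0$ and a start $o$, and put $N=\sqrt{2\Delta}\,\eta$, with $\eta$ as in (\ref{RK}) for $u=\Delta$. Let $e$ be a pair of states at distance $d$. Factoring the differences of squares gives $\E|L_{\sigma_\Delta}-N|_e\le Cdd_1$.

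Put $h=\sqrt{\Delta T_0}$, so that $\|\sigma_\Delta-\Delta\|_2\le Ch$ by (F2). Lemma~\ref{mom}, applied after the stopping time $\min(\sigma_\Delta,\Delta)$, gives
\[
|L_{\sigma_\Delta}-L_\Delta|_e\le K(h+|\sigma_\Delta-\Delta|),\qquad\|K\|_2\le Cd/\sqrt h .
\]
Therefore $\E|L_\Delta-N|_e\le Cd(\Delta T_0)^{1/4}$.

Cut time at the points $t_k=k^4T_0$. For each block, use fresh randomness to draw $N_k$ from the conditional law of $N$ given the path in that block. Modulo constants, the law of $N_k$ given the earlier blocks does not depend on the current state. So the $N_k$ are independent modulo constants, and we can join their partial sums by independent Brownian bridges.

The largest error on $e$ at $t_1,\dots,t_k$ has mean at most $Cd\sqrt{T_0}\,k^{7/4}$. Within each of the first $k$ blocks, both processes move by at most $Cd\sqrt{T_0}\,k^{3/2}$ in $L^4$. The maximum over these blocks costs a further factor $k^{1/4}$. Finally, $\sqrt{T_0}\,k^{7/4}=\sqrt{t_k}\,(T_0/t_k)^{1/16}$.
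\QED

\begin{flushleft}
3.3 The probability of stopping early
\end{flushleft}

Let $p(t)$ be the probability that the $r$ chains are flat at a common time in $[t,2t]$. Of the following bounds, (i) uses concentration and (ii) uses transience. Bounds (iii) and (iv) serve at early times, when the Brownian approximation is too coarse.

\begin{lemma}\label{four}
\begin{enumerate}
\item[(i)] If $k\le3$ and $0<t\le cU_k$, then $p(t)\le C(d_k/\Gamma_k)^2$.
\item[(ii)] If $t\ge T_0$ and $d_->0$, then $p(t)\le C\epsilon\sqrt t/d_-+C(T_0/t)^{1/32}$.
\item[(iii)] Always $p(t)\le Ct/d_1^2$. If $r\ge2$, then $p(t)\le C\epsilon t^2/d_1^4$.
\item[(iv)] If $d_2>0$, then $p(t)\le C\epsilon t^{3/2}/(d_1^2d_2)$.
\end{enumerate}
\end{lemma}

\pf Put $\delta=4\epsilon t$. If a chain is flat at $s\in[t,2t]$, then by (\ref{flat}) its local times lie in $[t/2,4t]$, within $\delta$ of each other and of $s$.

(i) Consider one chain. Take a $k$-cell $A$ with $\gamma(A)\ge\Gamma_k$, let $o$ be the first state of $A$ visited, and put $g=\gamma(A)/6$. The minimum over $A$ of a field pinned at $o$ has mean $-3g$ and variance at most $4d_k^2$. By Theorem~\ref{known}(b), for any fixed $u$,
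\[
\min_AL_{\sigma_u}\le(\sqrt u-g)_+^2
\]
except with probability $Cd_k^2/g^2$. If $4t\le g^2$, take $u=4t$. Then a state is unvisited at $\sigma_{4t}$, which excludes flatness.

Otherwise take $u=t/2>g^2/8$. The minimizing state $x$ then has $Y_u(x)\le-g\sqrt u/3$. By independence of increments and Kolmogorov's inequality, $Y(x)$ rises by $g\sqrt u/6$ during $[u,8u]$ with probability at most $Cd_k^2/g^2$. If it does not, then $L_s(o)-L_s(x)\ge g\sqrt u/6$ whenever $L_s(o)\in[t/2,4t]$. This exceeds $\delta$ for $t\le cU_k$.

(ii) By Lemma~\ref{couple}, the coupling error on $[0,2t]$ is at most $\sqrt t\,(T_0/t)^{1/32}$, except with probability $C(T_0/t)^{1/32}$. Flatness then puts $B$ in a ball of radius $b=C\delta/d_-+\sqrt t\,(T_0/t)^{1/32}$ about the origin. The three-dimensional motion $B$ visits this ball after time $t$ with probability at most $Cb/\sqrt t$.

(iii) Watch one chain on $e_1$. By (F1), the values of $L(x_1)$ at the ends of the sojourns at $x_1$ form a Poisson process of rate $d_1^{-2}$, and likewise for $x_2$. Once both local times are positive, at least one of them equals a point of its process. So flatness in $[t,2t]$ requires a point in $[0,4t]$, which proves the first bound. Flatness somewhere in a given subinterval of length at most $\delta$ has probability at most $6\delta/d_1^2$. For two chains, square this and sum over $C/\epsilon$ subintervals.

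(iv) Write $e_2=\{a,b\}$, and let $z$ be the remaining one of $x_1,x_2,x_3$. Then $z$ is at distance at least $d_1/2$ from both $a$ and $b$. Watch one chain on these three states. By (F1), the sojourns have rate at most $2/d_2^2$ at $a$ and $b$, and at most $8/d_1^2$ at $z$.

At a flat time, the three local times lie in $I=[u,u+2\delta]$, where $u$ is one of at most $C/\epsilon$ grid points in $[t/2,4t]$. Suppose that $L(a)$ reaches $u$ after $L(b)$ does; the other case is symmetric. At that moment $L(b)\in I$. Moreover, either $L(z)\in I$, or $z$ is visited before $L(a)$ gains another $2\delta$.

Condition on the sequence of states and on the sojourns at $a$. When $L(a)$ reaches $u$, the variables $L(b)$ and $L(z)$ are then independent, and each is zero or gamma distributed. A gamma density of integer shape $n$ and rate $\mu$ equals $\mu\,\PP({\rm Poisson}(\mu y)=n-1)\le\min(\mu,\sqrt{\mu/y})$ at $y$. Hence $L(b)\in I$ has conditional probability at most $C\delta/(d_2\sqrt t)$, and $L(z)\in I$ at most $C\delta/d_1^2$. By the strong Markov property, the later visit to $z$ also has probability at most $C\delta/d_1^2$ given the past. So each grid point contributes at most $C\delta^2/(d_1^2d_2\sqrt t)$.
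\QED

\begin{lemma}\label{early}
Let $\alpha=1/256$. For $1\le\lambda\le T_+/T_0$,
\[
\PP\big(\tau\le\max(\lambda^{1/8}T_0,\ T_-/\lambda)\big)\le C\lambda^{-\alpha}.
\]
Moreover, Theorem~\ref{main}(c) holds.
\end{lemma}

\pf We may assume that $\lambda$ is large. Then $U_+=T_+\ge\lambda T_0$. Put $\vartheta=d_+/\Gamma_+\le2$ and
\[
w(t)=\sqrt{T_0/U_+}\,\big\{(t/T_0)^{3/2}+(t/T_0)^2\big\}.
\]
We claim that $p(t)\le C\vartheta^{-4}w(t)$. For $r\ge2$ this is Lemma~\ref{four}(iii). For $r=1$ it follows from (iv), since $\Gamma_1\le C(d_1+\Gamma_2)\le Cd_1/\vartheta$. By (i), we also have $p(t)\le C\vartheta^2$ for $t\le cU_+$. Hence $p(t)\le Cw(t)^{1/3}$ in this range. Summing over the dyadic intervals below $\lambda^{1/8}T_0$ gives $C\lambda^{-1/12}$.

If $T_-/\lambda>\lambda^{1/8}T_0$, then $T_-=U_-$. Between these two times, eliminating $d_-/\Gamma_-$ from (i) and (ii) gives
\[
p(t)\le C(t/T_-)^{1/3}+C(T_0/t)^{1/32}.
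\]
The dyadic sum is at most $C\lambda^{-\alpha}$, which proves the first assertion.

For Theorem~\ref{main}(c), apply this with $\sqrt\lambda$ in place of $\lambda$ if $\sqrt\lambda\le T_+/T_0$. Otherwise $T_-/\lambda\le T_0/\sqrt\lambda$. For $t\le cT_0$, the geometric mean of (i), with $k=1$, and the first bound in (iii) gives $p(t)\le C\sqrt{t/T_0}$. A dyadic sum completes the proof.
\QED

\begin{flushleft}
3.4 Proof of Theorem~\ref{main}
\end{flushleft}

We need one more estimate, for the one-dimensional regime.

\begin{lemma}\label{ruin}
In {\rm(F2)}, let $x\neq o$, $d=d(o,x)$, $v>0$ and $\beta\ge0$. Let $\zeta$ be the first zero of $u\mapsto v+Y_u(x)-\beta u$. For $u\ge d^2/4$ we have $\E(\zeta\wedge u)\le Cv\sqrt u/d$. If also $\beta\sqrt u\le cd$, then $\PP(\zeta>u)\ge c\min\{1,v/(d\sqrt u)\}$.
\end{lemma}

\pf For the first bound we may take $\beta=0$. We have $\E e^{-\mu Y_s(x)}=e^{s\psi}$ with $\psi=\mu^2d^2/(1+\mu d^2)$. There are no downward jumps, so optional stopping gives $\E e^{-\psi\zeta}=e^{-\mu v}$. Take $\mu=1/(d\sqrt u)$. Then $\psi\ge1/(3u)$, so $\E(1-e^{-\zeta/(3u)})\le v/(d\sqrt u)$, and the bound follows.

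For the second, put $D=v+Y_{\zeta\wedge u}(x)-\beta(\zeta\wedge u)$. This variable is nonnegative and vanishes when $\zeta\le u$. Optional stopping and the first bound give $\E D\ge v/2$ and
\[
\E D^2\le v^2+2d^2\,\E(\zeta\wedge u)\le v^2+Cvd\sqrt u .
\]
Now use $\PP(\zeta>u)\ge(\E D)^2/\E D^2$.
\QED

\noindent\textbf{proof of Theorem~\ref{main}:}
Steps 1 and 2 concern the case $\rho\ge\rho_0$, where $\rho_0$ is a large universal constant. In this case $r\le2$, $T_+=U_+$ and $\Gamma_-\le\Gamma_+/\sqrt\rho$, so Lemma~\ref{geom} gives $d_+\asymp\Gamma_+=\epsilon\sqrt{T_+}$. Let $\Sigma$ be the covariance matrix of $(B^1_1,B^2_1)$. By time inversion,
\begin{equation}\label{inv}
(B^1_s,B^2_s)=\frac{s}{\sqrt{T_+}}\,\Sigma^{1/2}\,W_{T_+/s}
\end{equation}
defines a standard planar Brownian motion $W$. Recall that, from radius $y\in(b,R)$, it reaches radius $R$ before radius $b$ with probability $\log(y/b)/\log(R/b)$.

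\medskip
\noindent\emph{Step 1: planar lower bound.} Put $t_0=\max(\rho^{1/8}T_0,T_-/\rho)$. We show that
\begin{equation}\label{planar}
\PP\big(\tau>t,\ |\xi^1_t|\ge\sqrt t\big)\ge cG(t)\qquad\text{for }\max(t_0,T_-)\le t\le T_+ .
\end{equation}
Use Lemma~\ref{early} with $\lambda=\rho$, and Lemma~\ref{couple} on dyadic intervals. Except with probability $C\rho^{-\alpha}$, we have $\tau>t_0$ and $|\xi_s-B_s|\le\rho^{-\alpha}\sqrt s$ for all $s\ge t_0$. Flatness at $s$ implies $|\xi^1_s|,|\xi^2_s|\le Cs/\sqrt{T_+}$. Put $v_0=T_+/t\in[1,\rho]$. By (\ref{inv}), flatness in $[t_0,t]$ is therefore excluded if
\begin{equation}\label{avoid}
|W_v|>C_1(1+\rho^{-\alpha}\sqrt v)\qquad\text{for }v_0\le v\le\rho^2,
\end{equation}
where $C_1\ge1$ is universal.

For a large universal $K$, the event $|B^1_t|\ge K\sqrt t$ implies $|W_{v_0}|\ge6C_1\sqrt{v_0}$. On the coupling event it also implies $|\xi^1_t|\ge\sqrt t$. It has probability at least $c$ and depends only on $W_{v_0}$. Starting from this event, put
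\[
\Lambda=\rho^{\alpha/3},\qquad R_j=\sqrt{v_0}\,\Lambda^j,\qquad b_j=2C_1\max(1,R_{j-1}).
\]
For $j=0,\dots,J-1$ in turn, where $J=6/\alpha$, require $|W|$ to reach $[R_{j+1},\infty)$ before it falls to $b_j$. Phase $0$ succeeds with probability at least
\[
\frac{\log\{3\min(\sqrt{v_0},\Lambda)\}}{2\log\Lambda}\ge\frac{c\log(ev_0)}{\ell}=cG(t).
\]
Each later phase succeeds with conditional probability at least $1/3$.

By Markov's inequality, $|W|$ reaches $[R_{j+1},\infty)$ between times $v_0$ and $R_{j+2}^2$, except with probability $C\Lambda^{-2}$. During phase $j$ we then have $\rho^{-\alpha}\sqrt v\le R_{j-1}$, so the inequality in (\ref{avoid}) holds. Since $R_J\ge\rho^2$, the phases last beyond time $\rho^2$, except with probability $C\rho^{-2}$. All the exceptional probabilities are bounded by negative powers of $\rho$, while $G(t)\ge1/\ell$. This proves (\ref{planar}) when $\rho_0$ is large.

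\medskip
\noindent\emph{Step 2: planar upper bound.} We show that
\begin{equation}\label{up}
\PP(\tau>t)\le CG(t)\qquad\text{for }t\le T_+ .
\end{equation}
This is trivial if $\rho<\rho_0$ or $t\le T_+\rho^{-1/64}$, since then $G(t)\ge c$. Otherwise put $t_*=T_+\rho^{-1/32}$. Use the $3$-cells if $r=1$ and the $2$-cells if $r=2$. By Lemmas~\ref{geom}--\ref{couple} and Markov's inequality, except with probability $C\rho^{-1/32}$,
\[
|L_s|_A\le\epsilon t_*/4,\qquad|\xi_s-B_s|\le t_*/(12\sqrt{T_+})
\]
for all $s\le T_+$, all cells $A$ and all chains.

Call a time interval a \emph{crossing} if on it $12\Sigma^{1/2}W$ stays in $[-2,2]^2$ and its first coordinate takes both values $\pm1$. Suppose that $[v_0,v_1]=[T_+/t,\rho^{1/32}]$ contains a crossing. By (\ref{inv}) and continuity, some $s\in[t_*,t]$ has $\xi^1_s=0$ and $|\xi^2_s|\le s/(4\sqrt{T_+})$. Since $d_+\le2\epsilon\sqrt{T_+}$, the local times at the centres of the cells differ by at most $\epsilon s/2$ in each chain. Thus $|L_s|_S\le\epsilon s$ in each chain, and $\tau\le t$.

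From any point of the unit disc, $W$ completes a crossing before leaving a disc of universal radius $R_*$ with probability at least $c$. Put $R=v_1^{1/4}$. Let $h$ be the supremum, over starts in the unit disc, of the probability of reaching radius $R$ without a crossing. Then $h\le(1-c)(h+\log R_*/\log R)$, so $h\le C/\ell$. From $W_{v_0}$, the same probability is at most
\[
h+\E\log^+|W_{v_0}|/\log R\le C\log(ev_0)/\ell .
\]
Since $v_0\le\sqrt{v_1}$, the probability that $|W|<R$ throughout $[v_0,v_1]$ is at most $Cv_1^{-1/2}$. This proves (\ref{up}).

\medskip
\noindent\emph{Step 3: the lower bound in (b).} As $tG(t)$ is nondecreasing, it suffices to show that $\PP(\tau>ct)\ge cG(t)$ for $t\le T_1$. For $t\le T_+$ this follows from (c) if $\rho<\rho_0$. If $\rho\ge\rho_0$, it follows from (\ref{planar}) and $\PP(\tau>t_0)\ge1/2$. This also settles the case $T_1\le K_1T_+$, for any fixed constant $K_1$.

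There remains the case $r=1$ and $T_1>K_1T_2$, with $K_1$ large. Here Lemma~\ref{geom} gives $d_1\asymp\Gamma_1$. We claim that, with probability at least $c/\ell$, there are a stopping time before $\tau$ and states $x,y$ with $d(x,y)\ge d_1/2$ such that, at that time,
\begin{equation}\label{lead}
L(x)-(1+2\epsilon)L(y)\ge cd_1\sqrt{T_2}.
\end{equation}
For a time $t_1\asymp T_2$ with $t_1\le T_2$, consider the event
\[
\tau>t_1,\qquad|\xi^1_{t_1}|\ge\sqrt{t_1},\qquad\max L_{t_1}\le2t_1 .
\]
It implies (\ref{lead}) for one ordering of $e_1$, because $4\epsilon t_1\le d_1\sqrt{t_1}/2$ when $K_1$ is large. By Lemma~\ref{mom}, its last condition fails with probability at most $C(T_0/t_1)^2$. There are three cases.
\begin{itemize}
\item If $\rho\ge\rho_0$, take $t_1=T_2$. By (\ref{planar}), the event has probability at least $c/\ell-C\rho^{-2}$, which is of order $1/\ell$.
\item If $\rho<\rho_0$ and $T_2/T_0$ exceeds a large constant, take $t_1=T_3/\lambda$, with the constant $\lambda$ chosen from (c) so that $\PP(\tau\le t_1)\le0.1$. Lemma~\ref{couple} gives $\PP(|\xi^1_{t_1}|\ge\sqrt{t_1})\ge0.4$, so the event has probability at least $0.2$.
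\item Otherwise $T_2\le CT_0\le Cd_1^2$. Let $x$ be the starting state, and choose $y$ with $d(x,y)\ge d_1/2$. By (F1), with probability $1/e$ we have $L(x)\ge d(x,y)^2$ when $y$ is first hit. This gives (\ref{lead}) directly.
\end{itemize}

The chain is not flat while the left side of (\ref{lead}) is positive. This quantity can only increase until $y$ is next visited. From then on, apply Lemma~\ref{ruin} with $o=y$, $\beta=2\epsilon$ and $u=2t$. If $\zeta>2t$, then $L_\tau(y)>2t$, so $\tau>t$ by (\ref{flat}). Therefore $\PP(\tau>t)\ge c\ell^{-1}\sqrt{T_2/t}$ for $T_2\le t\le cT_1$, as required.

\medskip
\noindent\emph{Step 4: the upper bound in (b).} Let $Q(s)$ be either $G(s\wedge T_+)$ or $G(s)$, and suppose that $\PP(\tau>s)\le CQ(s)$ for all $s$. We first show that, for each chain,
\begin{equation}\label{cond}
\E\Big[\sup_{s\le t}|L_s|_A^4\,;\ \tau>t\Big]\le C\gamma(A)^4t^2Q(t),\qquad t\ge T_0 .
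\end{equation}
Cut $[0,t]$ at the points $2^{-j}t\ge T_0$, and bound the supremum by the sum of the largest increments in the pieces. By the Markov property and Lemma~\ref{mom}, the piece starting at $2^{-j}t$ contributes at most
\[
C\gamma(A)\sqrt{2^{-j}t}\ Q(2^{-j}t)^{1/4}\le C2^{-j/4}\gamma(A)\sqrt t\ Q(t)^{1/4}
\]
to the $L^4$ norm on $\{\tau>t\}$. The initial piece obeys the same kind of bound, because $Q\ge1/2$ on $[T_0,2T_0]$. Summing proves (\ref{cond}). On $\{\tau>t\}$ some chain has $|L_t|_S>\epsilon t$, so (\ref{cond}) gives
\begin{equation}\label{boot}
\PP(\tau>t)\le C(T_1/t)^2Q(t),\qquad t\ge T_0 .
\end{equation}

By (\ref{up}), the choice $Q(s)=G(s\wedge T_+)$ is available. We use it to prove $\PP(\tau>t)\le CG(t)$ for $t\ge T_+$. Then $Q=G$ is available too, and (\ref{boot}) completes (b). For $r\ge2$ we have $T_+=T_1$, and (\ref{boot}) already suffices.

Let $r=1$, $s_j=2^jT_2$ and, without loss of generality, $t=s_n$. Put $F_0=\{\tau>s_0\}$. For $j\ge1$, let $F_j$ be the event that $\tau>s_j$ and that $|L_s|_A>\epsilon s/2$ for some $2$-cell $A$ and some $s\in[s_{j-1},s_j]$. By (\ref{cond}) and H\"older's inequality,
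\begin{equation}\label{Fj}
\PP(F_j)\le C4^{-j}/\ell,\qquad\E\big[|\xi^1_{s_j}|+\sqrt{s_j}\,;F_j\big]\le C2^{-j}\sqrt{T_2}/\ell .
\end{equation}
On $\{\tau>t\}$, let $j\le n$ be the last index for which $F_j$ occurs. Then $\xi^1$ has no zero in $(s_j,t]$, since at such a zero the chain would be flat.

For fixed $j$, the conditional probability of having no such zero, given the path up to $s_j$, is at most
\begin{equation}\label{nozero}
C\big(|\xi^1_{s_j}|+\sqrt{s_j}\big)/\sqrt t .
\end{equation}
This is trivial for $j=n$. For $j<n$, put $u=t-s_j\ge t/2$, and wait until the chain visits the state $o\in e_1$ with the smaller local time. The wait has mean at most $d_1^2$, and so does the resulting increase in the gap between the two local times. Now apply Lemma~\ref{ruin} with $\beta=0$. Since $\E\sigma_{\zeta\wedge u}=\E(\zeta\wedge u)$, Markov's inequality bounds the probability by
\[
\{d_1^2+2\E(\zeta\wedge u)\}/u\le C\big(|\xi^1_{s_j}|+d_1\big)/\sqrt t .
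\]
This proves (\ref{nozero}). Combining it with (\ref{Fj}) and summing over $j$ gives $\PP(\tau>t)\le C\ell^{-1}\sqrt{T_2/t}$.

\medskip
\noindent\emph{Step 5: the means.} For all $t$ we have $G(t)\le2\ell^{-1}\sqrt{T_+/t}$. Integrating (b) therefore gives $\E\tau\asymp\sqrt{T_1T_+}/\ell$, which is (a). Part (c) was proved in Lemma~\ref{early}.

By Lemma~\ref{mom}, a chain fails to be flat somewhere in $[t,2t]$, $t\ge T_1$, with probability at most $C(T_1/t)^2$. This gives the upper bound in (d). For the lower bound, start three copies from the same state. Then $\tau^{(3)}$ is at most the sum of their settling times.
\QED

\begin{flushleft}
3.5 Proof of Theorem~\ref{sharp}
\end{flushleft}

Let $o$ be the starting state, and pin all fields at $o$. Put $M=\E\max\eta=\Gamma_1/2$ and $\theta=M^2/2$. The hypothesis gives $d_1/M\to0$, since $d_1^2\le2\thit$.

\begin{lemma}\label{extreme}
If $u/\theta$ is bounded away from zero, then $\sigma_u/u\to1$ in probability, and
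\[
\max L_{\sigma_u}=(\sqrt u+\sqrt\theta)^2+o_P(\sqrt{u\theta}),\qquad
\min L_{\sigma_u}=(\sqrt u-\sqrt\theta)_+^2+o_P(\sqrt{u\theta}).
\]
\end{lemma}

\pf The first claim follows from $\|\sigma_u-u\|_2\le d_1\sqrt{2u}$. Write $L=L_{\sigma_u}$ and $s=\sqrt{2u}$. Realize both couplings of Theorem~\ref{known}, with $\tilde\eta$ conditionally independent of $(\eta,\eta')$ given $L$. Then $\tilde\eta$ and $\eta'$ are independent. By (F3), the maximum and minimum of each free field are $\pm M+o_P(M)$. Both upper bounds now follow from Theorem~\ref{known}(b).

A state $x$ minimizing $L$ can be chosen independently of $\eta'$. Then $\eta'_x=O_P(d_1)$, and $2L(x)\ge(s+\min\eta)_+^2-\eta_x'^2$. This is the lower bound for the minimum.

For the maximum, note that $\tilde\eta\cos\phi+\eta'\sin\phi$ is a free field for every angle $\phi$. Taking an arbitrarily fine finite set of angles gives
\begin{equation}\label{disc}
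\max_x(\tilde\eta_x^2+\eta_x'^2)\le M^2+o_P(M^2).
\end{equation}
Now let $x$ maximize $\eta$. Then
\begin{align*}
(s+M)^2+o_P(sM)=2L(x)+\eta_x'^2&\le(s+\tilde\eta_x)^2+\eta_x'^2\\
&\le s^2+2s\tilde\eta_x+M^2+o_P(M^2).
\end{align*}
Hence $\tilde\eta_x\ge M-o_P(M)$, and (\ref{disc}) forces $\eta_x'^2=o_P(M^2)$. Therefore $2L(x)=(s+M)^2+o_P(sM)$.
\QED

\noindent\textbf{proof of Theorem~\ref{sharp}:}
Fix a small $\beta>0$. With probability tending to one, a state is unvisited at $\sigma_{(1-\beta)\theta}$, by Theorem~\ref{known}(b), and none is unvisited at $\sigma_{(1+\beta)\theta}$, by Lemma~\ref{extreme}. The time to cover $S$ is at most $\tau^{(1)}$ with tolerance $1/2$, so Theorem~\ref{main}(b) gives uniform integrability. We recover Zhai's result that $\tc/\theta\to1$.

Put $q=\sqrt{1-\epsilon}$ and $H_t=q^2\max L_t-\min L_t$, so that flatness means $H_t\le0$. Let
\[
u^*=\theta\,\frac{(1+q)^2}{(1-q)^2}=\theta\,\frac{(1+q)^4}{\epsilon^2},
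\]
and note that $\sqrt{u^*\theta}\asymp\epsilon u^*$. For fixed $u/u^*$, Lemma~\ref{extreme} gives
\[
H_{\sigma_u}=q^2(\sqrt u+\sqrt\theta)^2-(\sqrt u-\sqrt\theta)_+^2+o_P(\epsilon u^*).
\]
Factor the difference of squares. One factor is at least $q\sqrt u$, and the other equals
\[
\min\big\{(1-q)(\sqrt{u^*}-\sqrt u),\ q(\sqrt u+\sqrt\theta)\big\}.
\]
So there is $b>0$, depending only on $\beta$ and $\inf q$, such that the main term is at most $-b\epsilon u^*$ at $u=(1+\beta)u^*$ and at least $b\epsilon u^*$ on $[\beta u^*,(1-\beta)u^*]$. In particular, $\tau^{(1)}\le\sigma_{(1+\beta)u^*}$ with probability tending to one.

Cut $[\beta u^*,(1-\beta)u^*]$ into a fixed number of equal intervals $[u,u']$ of length at most $bu^*/2$. For each interval, follow the two states at which $L_{\sigma_u}$ is largest and smallest. By (F2) and Kolmogorov's inequality, their $Y$-values change during $[u,u']$ by $O_P(d_1\sqrt{u^*})=o_P(\epsilon u^*)$. Hence, uniformly for $t\in[\sigma_u,\sigma_{u'}]$,
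\[
H_t\ge H_{\sigma_u}-\epsilon(u'-u)-o_P(\epsilon u^*)\ge\tfrac12b\epsilon u^*-o_P(\epsilon u^*).
\]
So, with probability tending to one, the chain is not flat between $\sigma_{\beta u^*}$ and $\sigma_{(1-\beta)u^*}$.

It remains to exclude earlier times. Since $d_1=o(\Gamma_1)$, Lemma~\ref{geom} gives $\Gamma_3\asymp\Gamma_1$. If $\epsilon\le1/2$, then $T_3\asymp u^*$, and Theorem~\ref{main}(c) gives $\PP(\tau^{(1)}\le2\beta u^*)\le C\beta^c$. If $\epsilon>1/2$, then $u^*\le34\theta$, and for small $\beta$ the set $S$ is not covered by time $2\beta u^*$, with probability tending to one. Letting $\beta\to0$ shows that $\tau^{(1)}/u^*\to1$ in probability. Theorem~\ref{main}(b), with tolerance $\min(\epsilon,1/2)$, gives uniform integrability.

Finally, fix $\epsilon$. Since $\min L_t$ is nondecreasing, Lemma~\ref{extreme} gives $\min L_t=(\sqrt t-\sqrt\theta)_+^2+o_P(\theta)$ uniformly for bounded $t/\theta$. With probability tending to one, it vanishes for $t\le\theta/2$. The function $(\sqrt t-\sqrt\theta)_+^2-q^2t$ is negative on $(0,\theta/(1-q)^2)$ and positive afterwards, and $\theta/(1-q)^2=\theta(1+q)^2/\epsilon^2$. This gives the limit for $\tau^\circ$ in probability. It holds in $L^1$ because $\tau^\circ\le\tau^{(1)}$.
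\QED

\begin{center}
4. APPLICATIONS
\end{center}

\begin{flushleft}
4.1 Application 1: blanket times of random walks
\end{flushleft}

\begin{corollary}
In the setting of Theorem~\ref{main}, $c\,\tc/\epsilon\le\E\tau^{(1)}\le C\,\tc/\epsilon^2$. For the continuous-time simple random walk on a connected graph with at least four vertices and maximum degree $\Delta$, we have $\E\tau^{(1)}\ge c\,\tc/(\epsilon^2\sqrt\Delta)$.
\end{corollary}

\pf Theorem~\ref{main}(a) gives $c\sqrt{T_1T_3}\le\E\tau^{(1)}\le CT_1$, and $T_3\ge T_0$. In a graph with unit conductances, adjacent vertices have resistance at most $1$, and distinct vertices have resistance at least $1/\Delta$. So adjacent vertices are within distance $\sqrt\Delta\,d_3$. Since three cells of diameter at most $2d_3$ cover the connected graph, $d_1\le C\sqrt\Delta\,d_3$. Lemma~\ref{geom} then gives $\Gamma_1\le C\sqrt\Delta\,\Gamma_3$.
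\QED

Thus the order $\tc/\epsilon^2$ is correct for all such graphs of bounded degree. Without a degree bound, each of the three regimes occurs.

\begin{example}
Join $k$ complete graphs on $n\ge4$ vertices in a path, using single edges, with $k\in\{2,3,4\}$. Commute times are of order $n$ within a block and $n^2$ between blocks. For $j\le3$, it follows that $\Gamma_j^2\asymp n^2$ if $j<k$, and $\Gamma_j^2\asymp n\log n$ otherwise. In all three cases $\tc\asymp n^2$, but for $\epsilon\le1/2$,
\[
\E\tau^{(1)}\asymp\begin{cases}
n^2/\epsilon+n^{3/2}\sqrt{\log n}\,/\epsilon^2, & k=2,\\
n^2\big/\{\epsilon^2\log\min(n,1/\epsilon)\}, & k=3,\\
n^2/\epsilon^2, & k=4 .
\end{cases}
\]
For $k=2$, the mean of $\tau^{(2)}$ is of the order in the middle line, so two replicates do not recover the order of the settling time.
\end{example}

Under one further condition, the sharp constants also apply to ordinary visit counts.

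\begin{corollary}
In Theorem~\ref{sharp}, let $\epsilon$ be fixed, and suppose also that $\log m=o(\tc\min_x\pi_x)$. Then both limits hold in probability for the discrete-time chain, with visit counts in place of occupation times.
\end{corollary}

\pf Fix $\beta>0$. By Chernoff's inequality and a union bound, the following holds with probability tending to one: for every $x$ and every $n\ge\beta\pi_x\tc$, the first $n$ iterations spent at $x$ have total duration between $(1-\beta)n$ and $(1+\beta)n$. On this event, the visit count divided by $\pi_x$ differs from $L_t(x)$ by at most $C\beta(L_t(x)+\tc)$, for all $x$ and $t$. No rule stops before $S$ is covered, which takes time at least $\tc/2$ with probability tending to one. So, up to factors $1\pm C\beta$, each discrete rule stops between the continuous rules with tolerances $\epsilon\pm C\beta$. Let $\beta\to0$.
\QED

\begin{flushleft}
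4.2 Application 2: efficiency of one sampler against another
\end{flushleft}

Suppose that two samplers are ranked by the ratio of their stopping times, in the manner of Cosma and Asgharian (2008). With the flatness rule and one chain per sampler, the ranking can be the reverse of that given by the settling times.

\begin{example}
Let $\pi$ be uniform on $\{1,2,3,4\}$, let $K$ be large, and let $\epsilon\le K^{-2}$. Sampler 1 has transition probability $1/4$ within each of the pairs $\{1,2\}$ and $\{3,4\}$, and $K^{-4}/4$ from a state to each state of the other pair. Sampler 2 has all off-diagonal probabilities equal to $K^{-3}/4$. For Sampler 1, $\Gamma_1^2\asymp K^4$ and $\Gamma_2\asymp\Gamma_3\asymp1$. For Sampler 2, $\Gamma_k^2\asymp K^3$ for $k\le3$. Theorem~\ref{main} gives the following orders.
\begin{center}
\begin{tabular}{lccc}
 & $\E\tau^{(1)}$ & $\E\tau^{(3)}$ & mean settling time\\ \hline
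Sampler 1 & $K^2/\epsilon^2$ & $K^4/\epsilon^2$ & $K^4/\epsilon^2$\\
Sampler 2 & $K^3/\epsilon^2$ & $K^3/\epsilon^2$ & $K^3/\epsilon^2$
\end{tabular}
\end{center}
A single chain favours Sampler 1 by a factor of order $K$, although it settles more slowly by a factor of order $K$.
\end{example}

With three replicates, no such unbounded discrepancy is possible. By Theorem~\ref{main}(b)--(d), for every $\lambda\ge1$, the observed value of $\tau^{(3)}$ is within a factor $\lambda$ of the mean settling time with probability at least $1-C\lambda^{-c}$. The constants do not depend on the target, the sampler, the starting states or $\epsilon\le1/2$.

\begin{center}
5. CONCLUSION
\end{center}

For finite reversible chains in continuous time and $\epsilon\le1/2$, the three numbers $\Gamma_1,\Gamma_2,\Gamma_3$ determine the order of the time at which the flatness rule stops. When the rule stops, the histogram is close to $\pi$. The time taken, however, may reflect a coincidence and say little about the slowest motion of the sampler. Cowles, Roberts, and Rosenthal (1999) showed that diagnostics can bias the estimates that follow them. The effect described here is a bias in the stopping time itself, and three replicates remove it up to constants.

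The closest earlier results are those of Ding, Lee, and Peres (2012), who found the order of the blanket time for fixed $\epsilon$, and of Ding (2014) and Zhai (2018), who found the leading constant of the cover time. Zhai's domination theorem is closely related to the work of Lupu (2016). The estimate of the smallest local time in Lemma~\ref{extreme}, and hence the one-sided part of Theorem~\ref{sharp}, is a short step from these papers. In particular, evaluating $\eta'$ at a state chosen by the chain is a device of Ding, Lee, and Peres. The two-sided law also needs the largest local time. Abe (2015) obtained both extremes on the two-dimensional torus, and Jego (2020) studied thick points of random walks through the free field. The argument based on (\ref{disc}) uses no assumption beyond $\thit=o(\tc)$. Among our other tools, the choice of centres is the farthest-point method of Gonzalez (1985), the blocking in Lemma~\ref{couple} follows the pattern of Berkes and Philipp (1979), and the planar estimates are of the kind found in Spitzer (1958).

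Our results have several limits. Theorem~\ref{main} concerns continuous time and the two-sided rule; we do not obtain its analogue for integer visit counts or for the one-sided blanket time. Its constants are universal but far from practical. We measure the dispersion of the ratios $f_x$ by their range, whereas Cosma and Asgharian use their variance and monitor its relative changes, and we have not analysed that procedure. Finally, any rule requiring flatness on all of $S$ must wait until $S$ is covered, so it is of direct use only when the state space is of moderate size.

\begin{center}
REFERENCES
\end{center}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, Y. (2015), Maximum and minimum of local times for two-dimensional random walk, \textit{Electron. Commun. Probab.}, 20.
\item Aldous, D. (1991), Threshold limits for cover times, \textit{J. Theoret. Probab.}, 4.
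\item Aldous, D., and Fill, J. A. (2002), \textit{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph.
\item Berkes, I., and Philipp, W. (1979), Approximation theorems for independent and weakly dependent random vectors, \textit{Ann. Probab.}, 7.
\item Cosma, I. A., and Asgharian, M. (2008), Principle of detailed balance and convergence assessment of Markov Chain Monte Carlo methods and simulated annealing, arXiv preprint.
\item Cowles, M. K., Roberts, G. O., and Rosenthal, J. S. (1999), Possible biases induced by MCMC convergence diagnostics, \textit{J. Stat. Comput. Simul.}, 64.
\item Ding, J. (2014), Asymptotics of cover times via Gaussian free fields: bounded-degree graphs and general trees, \textit{Ann. Probab.}, 42.
\item Ding, J., Lee, J. R., and Peres, Y. (2012), Cover times, blanket times, and majorizing measures, \textit{Ann. of Math.}, 175.
\item Eisenbaum, N., Kaspi, H., Marcus, M. B., Rosen, J., and Shi, Z. (2000), A Ray--Knight theorem for symmetric Markov processes, \textit{Ann. Probab.}, 28.
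\item Gonzalez, T. F. (1985), Clustering to minimize the maximum intercluster distance, \textit{Theoret. Comput. Sci.}, 38.
\item Jego, A. (2020), Thick points of random walk and the Gaussian free field, \textit{Electron. J. Probab.}, 25.
\item Jurga, N., and Todd, M. (2026), Dynamical blanket times, arXiv:2606.18926.
\item Kahn, J., Kim, J. H., Lov\'asz, L., and Vu, V. H. (2000), The cover time, the blanket time, and the Matthews bound, \textit{Proc. 41st IEEE FOCS}.
\item Lupu, T. (2016), From loop clusters and random interlacements to the free field, \textit{Ann. Probab.}, 44.
\item Marcus, M. B., and Rosen, J. (2006), \textit{Markov Processes, Gaussian Processes, and Local Times}, Cambridge University Press.
\item Spitzer, F. (1958), Some theorems concerning 2-dimensional Brownian motion, \textit{Trans. Amer. Math. Soc.}, 87.
\item Wang, F., and Landau, D. P. (2001), Efficient, multiple-range random walk algorithm to calculate the density of states, \textit{Phys. Rev. Lett.}, 86.
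\item Winkler, P., and Zuckerman, D. (1996), Multiple cover time, \textit{Random Structures Algorithms}, 9.
\item Zhai, A. (2018), Exponential concentration of cover times, \textit{Electron. J. Probab.}, 23.
\end{list}
}

\end{document}
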